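# ITERATED LOGARITHMS IN THE ROBUSTNESS OF THE TRUNCATED ROBBINS-MONRO ALGORITHM IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Consider the Robbins-Monro algorithm with step-size $1/n$ and randomly varying truncations. Let $G(\varepsilon)$ be its largest limiting error over runs that settle in a fixed ball and whose averaged measurement errors are asymptotically at most $\varepsilon$. Suppose that the regression function is real analytic on $R^2$, has a Liapunov function, and has a zero that is not an infinitely weak focus. We prove that $G(\varepsilon)$ then lies either between two powers of $\varepsilon$ or between two negative powers of a $k$-fold iterated logarithm $\log_k(1/\varepsilon)$. Every $k$ occurs for an explicit polynomial with integer coefficients. For these polynomials with $k\ge2$, and for i.i.d. centred errors of finite nonzero variance,

$$\limsup_{n\to\infty}\|x_n\|\sqrt{\log_{k+1}n}=1\quad\text{a.s.}$$

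stochastic approximation * randomly varying truncation * robustness function * iterated logarithm * resolution of singularities

## 1. Introduction

Chen and Zhu [2] stabilized the Robbins-Monro algorithm [1] by truncating it at randomly varying bounds. Chen, Guo and Gao [3] showed that the resulting algorithm is robust: if the averages of the measurement errors are asymptotically at most $\varepsilon$, then the limiting estimation error is at most $g(\varepsilon)$, where $g(\varepsilon)\to0$ as $\varepsilon\to0$ (see also [4, Section 2.7]). Their proof gives no order for $g$. We ask which orders occur when the regression function is analytic, or even polynomial.

For gradients a power of $\varepsilon$ always suffices. Tadić and Doucet [5] proved this for bounded runs with an analytic objective and a persistent bias of size $\varepsilon$. Bolte, Le, Moulines and Pauwels [6] proved it for semialgebraic objectives, and Tadić [7] obtained convergence rates in the unbiased analytic case. These arguments apply Łojasiewicz inequalities to the objective. A general regression function has no such objective: even a planar polynomial field may have no analytic or no polynomial Liapunov function [8, 9]. Converse Liapunov theorems for planar singularities are studied in [10], which also gives five-dimensional polynomial fields with large excursions caused by irrational frequencies. We know of no earlier determination of the possible orders of $g$ for degenerate non-gradient fields.

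In this paper we answer the question in the plane, apart from infinitely weak foci. The order of the best $g$ is governed by one nonnegative integer, and each value of this integer occurs. The power law of the gradient case is only the first level of an infinite scale.

Several of our tools are borrowed. We use Dumortier's form of the resolution of planar singularities [11, 12]. The estimates at corners, and the counting of exponential and logarithmic passages, are classical in the study of limit cycles [13]. Our examples add damping to a centre, as do those of [14, 8]. The subtraction of the averaged error comes from [3], and the shadowing argument at the end is of the kind described in [15].

We write $\log_0t=t$ and $\log_{j+1}t=\log\log_jt$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means that a ratio lies between two such constants.

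## 2. Main results

Let $h:R^2\to R^2$ have the zero $x^0=0$, and let $h(x_n)$ be observed with error $\xi_{n+1}$. Fix an initial point $x_1$, two distinct points $x_1^*,x_2^*$, and bounds $M_i\uparrow\infty$, with $M_0$ as large as required in [3]. The algorithm is

$$x_{n+1}=\begin{cases}x_n+\frac1n(h(x_n)+\xi_{n+1})&\text{if this vector has norm at most }M_{\sigma(n)},\\ x_n^*&\text{otherwise.}\end{cases}\tag{1}$$

Here $\sigma(n)$ counts the earlier truncations, and $x_n^*$ is $x_1^*$ or $x_2^*$ according to the parity of $\sigma(n)$. We use the following conditions.

**A.** $\limsup_{n\to\infty}\frac1n\|\sum_{i=1}^n\xi_{i+1}\|\le\varepsilon$.

**B.** The function $h$ is real analytic. There is a $C^2$ function $v$ with $v(0)=0$ and $v(x)\to\infty$ as $\|x\|\to\infty$, such that $v(x)>0$ and $h(x)\cdot\nabla v(x)<0$ for $x\ne0$.

Under Condition B the origin is globally asymptotically stable for

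$$\dot X=h(X).\tag{2}$$

It is a *focus* if the nonzero solutions wind around it infinitely often. Let $h_*$ be the lowest nonzero homogeneous part of $h$ at $0$, and call the ray with direction $e$ *regular* if $\det(e,h_*(e))\neq0$. At a focus, a solution leaving a regular ray at a small distance $y$ from $0$ first returns to it at a distance $P(y)<y$ (see Section 3).

**C.** If the origin is a focus, then there are a regular ray and a number $N$ such that $y-P(y)\ge y^N$ for all small $y>0$.

**Remark 1.** Apart from analyticity, Conditions A and B are those of [3]. Condition C excludes only foci whose gain in one turn is, along some sequence, smaller than every power of $y$. We call these *infinitely weak*.

Theorems 2 and 3 of [3] state that, under Conditions A and B, there are finitely many truncations when $\varepsilon$ is small, and that $x_n\to0$ when $\varepsilon=0$. The function $g$ constructed there depends on the last truncation bound. We therefore fix $R>0$ and call a run *admissible* if it has finitely many truncations and $\limsup\|x_n\|\le R$. The best robustness function is

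$$G(\varepsilon)=\sup\Big\{\limsup_{n\to\infty}\|x_n\|:\ \text{the run is admissible and satisfies Condition A}\Big\}.$$

**Theorem 1.** *Under Conditions* B *and* C *there are an integer $k\ge0$, the depth of $h$, and constants $\alpha,\beta>0$ such that, for all small $\varepsilon>0$,*

$$\big(\log_k(1/\varepsilon)\big)^{-\beta}\le G(\varepsilon)\le\big(\log_k(1/\varepsilon)\big)^{-\alpha}.\tag{3}$$

*If the errors are i.i.d. with mean zero and finite variance, then a.s. $\|x_n\|\le(\log_{k+1}n)^{-\alpha}$ for all large $n$.*

For $x=(p,q)$ put $\rho=p^2+q^2$ and $x^\perp=(-q,p)$. For $k\ge1$ define

$$D=\rho^k+\frac{q^2}{\rho}+\sum_{j=1}^{k-1}\frac{q^2\rho^j}{q^2+\rho^{j+1}},\qquad \Pi=\rho\prod_{j=1}^{k-1}(q^2+\rho^{j+1}),$$

$$h_k(x)=\Pi\cdot\Big[D\,x^\perp+\Big(\frac{pq}{\rho}-\rho D\Big)x\Big].\tag{4}$$

The denominators cancel, so $h_k$ is a polynomial of degree $k^2+3k+3$ with integer coefficients.

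**Theorem 2.** *For every $k\ge1$ the function $h_k$ satisfies Conditions* B *and* C *and has depth $k$. For $k\ge2$,*

$$\lim_{\varepsilon\to0}G(\varepsilon)\sqrt{\log_k(1/\varepsilon)}=1.\tag{5}$$

*If $k\ge2$ and the errors are i.i.d. with $E\xi_n=0$ and $0<E\|\xi_n\|^2<\infty$, then*

$$\limsup_{n\to\infty}\|x_n\|\sqrt{\log_{k+1}n}=1\quad a.s.\tag{6}$$

**Remark 2.** Depth $0$ is the power law. Theorem 1 rules out intermediate orders such as $\exp(-\sqrt{\log(1/\varepsilon)})$. The logarithms are not due to flatness of $h$: by Łojasiewicz's inequality, the points near $0$ with $\|h(x)\|\le\varepsilon$ lie within $C\varepsilon^c$ of $0$.

**Remark 3.** The lower bound in (3) does not need Condition C. It is produced by errors that satisfy $\limsup\|\xi_n\|\le\varepsilon$ and cause no truncation. We do not determine $G$ at an infinitely weak focus, or the best $\alpha,\beta$ for a general $h$.

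## 3. Excursions from the zero

Condition B is assumed throughout this section. Define

$$\Omega(\delta)=\sup\{\|X(t)\|:\ X\text{ solves (2)},\ \|X(0)\|\le\delta,\ t\ge0\}.$$

Then $\delta\le\Omega(\delta)\to0$ as $\delta\to0$. We first find the order of $\Omega$ (Theorem 3), and then show that $\Omega$ also controls approximate solutions (Lemma 3).

An analytic field with an isolated zero satisfies a Łojasiewicz inequality there. Hence the desingularization theorem [11], [12, Chapter 3] applies, in the following form.

*Finitely many polar blow-ups, each centred at a zero, give a compact annulus with corners $S$ and a smooth map $\pi:S\to R^2$. The set $\Gamma=\pi^{-1}(0)$ is one boundary curve of $S$, and $\pi$ maps $S\setminus\Gamma$ diffeomorphically onto a punctured disc. The pull-back of $h$ is $\phi f$, where $\phi>0$ off $\Gamma$ and $f$ is a smooth field tangent to $\Gamma$. The zeros of $f$ on $\Gamma$ consist of finitely many points and finitely many closed smooth sides of $\Gamma$. Each isolated zero is hyperbolic, or is semi-hyperbolic with $f$ not flat on its centre manifold. Along each side of zeros, $f$ is normally hyperbolic.*

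Put $r=\|\pi\|$. Near a point of $\Gamma$ there are coordinates $(a,b)$ in which $S=\{b\ge0\}$ or, at a corner, $S=\{a,b\ge0\}$. By the form of a polar blow-up, each of $r$, $\phi$ and $|\det D\pi|$ is a monomial in the boundary coordinates times a positive smooth factor. Every boundary coordinate occurs in $r$. Consequently each boundary coordinate is at least $cr$, and

$$\phi\ge cr^C,\qquad\|D\pi^{-1}\|\le Cr^{-C}.\tag{7}$$

We denote the time of $f$ by $\tau$, so that $d\tau=\phi\,dt$. A prime denotes $d/d\tau$.

Cut a thin collar $\{r\le r_0\}$ into $J$ *boxes* by *sections*, which are short arcs transversal to $\Gamma$ at points where $f\ne0$. Each section is crossed in one direction only. (If $f$ vanishes on all of $\Gamma$, there is one box and no section.) By stability there is a neighbourhood $U$ of $0$ whose forward orbits stay in the collar. Only such orbits are considered below.

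**Lemma 1.** *The boxes can be chosen so that each is of one of the following kinds.*

(i) *A plain box. It contains no zero and is crossed in bounded time, with $r$ changing by a bounded factor.*

(ii) *A corner box. Here $a'=af_1(a,b)$ and $b'=-bf_2(a,b)$, where $f_1(a,0)>0$ for $a>0$, $f_2(0,b)>0$ for $b>0$, and $f_1(0)+f_2(0)>0$. The entry is $b=b_0$ and the exit is $a=a_0$, with $a_0,b_0$ small.*

(iii) *A fast end box, on which $(\log r)'\le-c$.*

(iv) *A slow end box. Here $\Gamma=\{b=0\}$, the sections are $a=\pm a_0$, and for some $\mu\ne0$ and $\nu\ge1$,*

$$a'=a\tilde\mu(a,b),\quad|\tilde\mu-\mu|\le|\mu|/2,\qquad(\log b)'\le-cb^\nu+C|a|.\tag{8}$$

*A solution that enters an end box never leaves it. Within an end box, $r$ increases by at most a bounded factor.*

**Proof.** The function $(\log r)'$ extends smoothly to $\Gamma$, which gives (i). At a zero, it is a combination with positive coefficients of the eigenvalues belonging to the boundary coordinates. By stability, no solution off $\Gamma$ tends to $\Gamma$ in backward time. We take a small box around each component of the zero set.

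Consider an isolated zero that is not a corner. Its transversal eigenvalue cannot be positive, since its unstable manifold would then leave $\Gamma$. If that eigenvalue is negative we have (iii). If it is zero, the tangential eigenvalue $\mu$ is nonzero and the centre manifold is transversal to $\Gamma$. Straighten a sufficiently smooth centre manifold to $a=0$. The motion on it is not flat and, by stability, is directed towards $\Gamma$. This gives (8).

At an isolated corner zero the two sides cannot both be outgoing, since the corner would be a repelling node. If both are incoming, the eigenvalues are nonpositive and not both zero, and we have (iii). Otherwise we have (ii).

Along a side of zeros the normal eigenvalue must be negative. This gives (iii), with the adjacent sides incoming.

An end box can have both an entry and an exit only if it surrounds an isolated non-corner zero with tangential eigenvalue $0$. In that case the stable manifold of the zero is transversal to $\Gamma$ and separates the entry from the exit.

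The last assertion is clear in case (iii). In case (iv) put $V=b\exp(-C_0\operatorname{sgn}(\mu)|a|)$ with $C_0$ large. Then (8) yields

$$(\log V)'\le-cb^\nu,\tag{9}$$

and $r$ is comparable with a positive power of $V$. ∎

Call a corner box *rising* if $f_2(0)=0$ and *falling* if $f_1(0)=0$. The other corner boxes and the plain boxes are *neutral*. Put $\ell=\log(1/r)$.

**Lemma 2.** *A solution off $\Gamma$ leaves every plain or corner box in finite time. Let $\ell_1,\ell_2$ be the values of $\ell$ at an earlier and a later time of one visit. Let $\ell_{\rm in},\ell_{\rm out}$ be its values at the ends of a complete passage. Then*

$$\begin{aligned}&\text{neutral:}&&\ell_2\asymp\ell_1;\\&\text{rising:}&&c\log\ell_1\le\ell_2\le C\ell_1,\qquad\ell_{\rm out}\asymp\log\ell_{\rm in};\\&\text{falling:}&&c\log\ell_2\le\ell_1\le C\ell_2,\qquad\ell_{\rm in}\asymp\log\ell_{\rm out}.\end{aligned}$$

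*Except in slow end boxes, a visit during which $r\ge\delta/2$ lasts a $\tau$-time of at most $C\log(1/\delta)$.*

**Proof.** Plain boxes and fast end boxes are covered by Lemma 1. In a corner box,

$$\ell\asymp\log(1/a)+\log(1/b).$$

If the box is neutral, the first term decreases and the second increases, both at rates comparable with $1$. This gives the assertion.

Suppose the box is rising. Then $a'\asymp a$, so $\int a\,d\tau\le C$. Also $f_2(a,b)=f_2(0,b)+O(a)$, with $f_2(0,b)\asymp b^\nu$ for some $\nu\ge1$. Thus $w=b^{-\nu}$ satisfies

$$w'=\nu b^{-\nu}f_2(0,b)+O(a)w.$$

After a time $\tau$ we therefore have $w_2\asymp w_1+\tau$, and so

$$\ell_1\asymp\log(1/a_2)+\tau+\log w_1,\qquad\ell_2\asymp\log(1/a_2)+\log(w_1+\tau).$$

These relations give the two inequalities. For a complete passage $a_2$ and $w_1$ are constants, so $\ell_{\rm out}\asymp\log\ell_{\rm in}$. Either relation bounds $\tau$ in terms of the corresponding value of $\ell$. Hence the falling case, including the finiteness of the visit, follows by reversing time.

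Finally, in every corner box one of $\log a,\log b$ is monotone with speed at least $c$. Both lie in $[\log(c\delta),0]$ while $r\ge\delta/2$. ∎

There are now two cases.

If there is an end box, each solution makes at most $J+1$ visits to boxes, the last one to an end box. It crosses sections finitely often, so the origin is not a focus. (When there is no section, the polar angle has derivative $O(r)$ and $r$ decays exponentially.)

If there is no end box, the solutions circulate through all the boxes and the origin is a focus. The circle created by the first blow-up then does not consist of zeros, so regular rays exist. A regular ray lifts to an arc transversal to $\Gamma$ at a point where $f\ne0$. We take such a ray $\Sigma$ as one of the sections, using the ray of Condition C when that condition is assumed. Points of $\Sigma$ are identified with their norms.

The turn from $y$ to $P(y)$ and the segment of $\Sigma$ between these points form a Jordan curve around $0$. Since all solutions tend to $0$, its interior is positively invariant and $P(y)<y$. Hence

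$$\text{solutions starting on }[0,y]\subset\Sigma\text{ never exceed the largest norm on the turn from }y.\tag{10}$$

A *string* is a sequence of at most $2J$ consecutive plain or corner boxes, taken in the direction of the flow. Its *height* is the number of rising boxes minus the number of falling boxes. The *depth* $k$ is the largest height of a string, the empty string having height $0$.

**Theorem 3.** *Under Condition* B, $\ \log(1/\Omega(\delta))\asymp\log_{k+1}(1/\delta)$ *as* $\delta\to0$.

**Proof.** Let a solution pass completely through a string, with values $\ell_0,\ell_1,\dots$ on the successive sections. By stability all these values are large when $\ell_0$ is large. Let $d_j$ be the height of the first $j$ boxes and $m_j=\max_{i\le j}d_i$. We claim that

$$\log_{m_j-d_j}\ell_j\asymp\log_{m_j}\ell_0.\tag{11}$$

This is trivial for $j=0$. Taking logarithms preserves $\asymp$ between large quantities, so Lemma 2 gives the induction step as follows.

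- A neutral box changes neither index.
- A falling box has $\log\ell_{j+1}\asymp\ell_j$, and raises the left index by one.
- A rising box has $\ell_{j+1}\asymp\log\ell_j$. If $d_j<m_j$, it lowers the left index by one. If $d_j=m_j$, it raises the right index by one.

Inside each box, $\ell\ge c\min(\ell_{\rm in},\ell_{\rm out})$. Hence, with $m=\max_jd_j$, the least value of $\ell$ along the string satisfies

$$\min\ell\asymp\log_m\ell_0.\tag{12}$$

Starting with $r=\delta$ at the entry of a string of height $k$, we obtain $\log(1/\Omega(\delta))\le C\log_{k+1}(1/\delta)$.

Conversely, let a solution start with $\ell=\ell_*\ge\log(1/\delta)$. It first leaves its initial box, if it ever does, and then runs through a string. After that it either stays in an end box, where $r$ increases by a bounded factor at most, or it has completed a turn from $\Sigma$ to $\Sigma$ and (10) applies. The initial box and the string together contain at most $2J$ boxes.

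If the initial box is not rising, then $\ell\ge c\ell_*$ in it, and the string has $m\le k$. If it is rising, then $\ell\ge c\log\ell_*$ in it. In that case the string has $m\le k-1$, because the initial box can be put in front of it. In both cases (12) gives $\ell\ge c\log_k\ell_*$ at all times. ∎

Call a locally Lipschitz curve $Z$ an *$\varepsilon$-solution* if $\|\dot Z-h(Z)\|\le\varepsilon$ a.e.

**Lemma 3.** *Assume Conditions* B *and* C, *and let $U$ be small enough. There are constants $K,C$ such that, for all small $\delta$, every $\delta^K$-solution $Z:[0,\infty)\to U$ satisfies*

$$\|Z(t)\|\le C\,\Omega(C\delta)\qquad\text{for }t\ge\delta^{-K}.$$

*At a focus the right-hand side can be replaced by $\Omega(\delta)+\delta$.*

**Proof.** Let $I$ be a time interval on which $\|Z\|\ge\delta$. It suffices to prove that $I$ is shorter than $\delta^{-K}$, and that the stated bound holds on $I$ whenever $I$ begins with $\|Z\|=\delta$. The constants below do not depend on $K$, which is taken large.

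On $I$ we lift $Z$ to $S$, regarded as embedded in a Euclidean space, and use the time $\tau$. By (7),

$$\|Z'-f(Z)\|\le\delta^{K-C},$$

and it is enough to bound the $\tau$-length of $I$ by $\delta^{-C}$.

By Lemma 2 choose $T=C\log(1/\delta)$ so that $2J$ visits to boxes other than slow end boxes, made with $r\ge\delta/2$, take less time than $T-1$. Let $X$ be the exact solution with $X(\tau_0)=Z(\tau_0)$. Since $f$ is Lipschitz on $S$, Gronwall's inequality gives

$$\|Z-X\|\le\delta^{K-C}Te^{CT}\le\eta:=\delta^{K/2}\qquad\text{on }I\cap[\tau_0,\tau_0+T].\tag{13}$$

In particular $|r(Z)-r(X)|\le C\eta$ and $r(X)\ge\delta/2$ there.

*The origin is a focus.* Let $X_0$ be the exact solution from the initial point of $I$, and let $y_0$ be its first intersection with $\Sigma$. Follow $X_0$ until it reaches $P(y_0)$ or $I$ ends. This takes a time of at most $T$.

If $I$ has not ended, $Z$ is now within $\eta$ of $P(y_0)$, and $y_0\ge\delta/2$. The field $f$ is uniformly transversal to $\Sigma$. Hence the exact solution $X_1$ through the present position of $Z$ meets $\Sigma$, within a time $C\eta$ before or after, at a point

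$$y_1\le P(y_0)+C\eta\le y_0-\tfrac12(\delta/2)^N.$$

Follow $X_1$ until it reaches $P(y_1)$, and continue in the same way. Every completed step lowers $y_j$ by at least $\frac12(\delta/2)^N$. Thus $I$ has $\tau$-length at most $C\delta^{-N}T$.

If $I$ begins with $r=\delta$, then $r(X_0)\le\Omega(\delta)$ at all later times. Since $y_j\le y_0$, (10) and (13) give $r(Z)\le\Omega(\delta)+C\eta\le\Omega(\delta)+\delta$ on $I$.

*The origin is not a focus.* The curve $Z$ crosses the sections in the same directions as $f$. In a slow end box $b\ge c\delta$, so along $Z$ the estimate (9) becomes

$$(\log V)'\le-cb^\nu+C\eta/b\le-c\delta^\nu\quad\text{a.e.}$$

Hence a visit of $Z$ to such a box during $I$ lasts at most $\delta^{-C}$, and increases $r$ by at most a bounded factor. A slow end box with $\mu>0$ cannot be entered, and one with $\mu<0$ cannot be left.

If $I$ begins in a slow end box with $\mu>0$, let $\tau_0$ be the time at which $Z$ leaves it. There is nothing more to prove if $I$ ends earlier. If $I$ begins in any other box, let $\tau_0$ be its initial time.

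Suppose that $I$ extends to $\tau_0+T$. By the choice of $T$, the solution $X$ in (13) is in a slow end box with $\mu<0$ by time $\tau_0+T-1$. At time $\tau_0+T$ it has $|a|\le a_0e^{-|\mu|/2}$, so $Z$ lies in this box too, and stays there for the rest of $I$. This bounds the length of $I$.

If $I$ begins with $r=\delta$, then $r(Z)\le C\delta$ up to time $\tau_0$. By (13), $r(Z)\le\Omega(C\delta)+\delta$ up to time $\tau_0+T$. Afterwards $r(Z)$ increases by at most a bounded factor. ∎

## 4. Proofs of Theorems 1 and 2

Put $t_n=\sum_{i<n}1/i$, so that $t_n\sim\log n$.

**Proof of Theorem 1.** *Lower bound.* For small $\varepsilon$ we have $\|h(x)\|\le\varepsilon/2$ on the disc $\|x\|\le\varepsilon^2$. Take a solution of (2) starting in this disc. Follow it until it has attained its largest norm and is again in the disc, and then return to its initial point along a segment at speed $\varepsilon/2$. Repeating this gives a periodic $\varepsilon$-solution $Z$.

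Set $x_n=Z(t_n)$ for $n\ge2$, and define

$$\xi_{n+1}=n(x_{n+1}-x_n)-h(x_n).$$

Then $\|\xi_{n+1}\|\le\varepsilon+O(1/n)$, so Condition A holds. Once $\Omega(\varepsilon^2)<\min(R,M_0)$, this is an admissible run of (1) without truncations. Therefore

$$G(\varepsilon)\ge\Omega(\varepsilon^2).\tag{14}$$

*Upper bound.* Consider an admissible run satisfying Condition A, and put $u_n=\frac1{n-1}\sum_{i=1}^{n-1}\xi_{i+1}$. After the last truncation,

$$x_{n+1}-u_{n+1}=x_n-u_n+\tfrac1n\big(h(x_n)+u_n\big).$$

Let $Z$ interpolate the values $Z(t_n)=x_n-u_n$ linearly. For large $n$,

$$\|\dot Z-h(Z)\|\le C(\|u_n\|+1/n)\qquad\text{on }(t_n,t_{n+1}),\tag{15}$$

where $C$ depends only on $h$ and $R$. Thus $Z$ is eventually a $C\varepsilon$-solution in the disc of radius $R+1$.

Choose a sublevel set $\{v\le c\}\subset U$. If $\varepsilon$ is small, then $v(Z)$ decreases at a fixed rate outside this set, so $Z$ eventually stays in $U$. Lemma 3 with $\delta=(C\varepsilon)^{1/K}$ gives

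$$G(\varepsilon)\le C\,\Omega(C\delta)+\varepsilon,\qquad\text{and at a focus}\qquad G(\varepsilon)\le\Omega(\delta)+\delta+\varepsilon.\tag{16}$$

Now (3) follows from (14), (16) and Theorem 3.

*Random errors.* The series $\sum\xi_{i+1}i^{-2/3}$ converges a.s., so $u_n=o(n^{-1/3})$ by Kronecker's lemma. By [3], there are finitely many truncations and $x_n\to0$. By (15), for large $n$ the curve $Z$ is a $(2/t_n)$-solution in $U$ on $[t_n/2,\infty)$. Lemma 3 with $\delta_n=(2/t_n)^{1/K}$ gives

$$\|x_n\|\le C\,\Omega(C\delta_n)+\|u_n\|,\qquad\text{and at a focus}\qquad\|x_n\|\le\Omega(\delta_n)+\delta_n+\|u_n\|.\tag{17}$$

Theorem 3 completes the proof, after decreasing $\alpha$ if necessary. ∎

We turn to $h_k$. Write $x=\sqrt\rho\,(\cos\theta,\sin\theta)$ and $s=\sin^2\theta$. Off the origin $\dot\theta=\Pi D>0$, and

$$\frac{d\log\rho}{d\theta}=\frac{\sin2\theta}{D}-2\rho,\qquad D=\rho^k+s+\sum_{j=1}^{k-1}\frac{s\rho^j}{s+\rho^j}.\tag{18}$$

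Without the damping term $-2\rho$, this equation reduces to $d\log\rho/ds=1/D$. Let $\varrho(s;\lambda)$ be the solution of the latter with $\varrho(0;\lambda)=\lambda>0$. It is increasing in $s$, and it exists on $[0,1]$ because $d(\varrho^k)/ds\le k$. Put $F(\lambda)=\varrho(1;\lambda)$.

**Lemma 4.** $F(\lambda)\log_k(1/\lambda)\to1$ *as* $\lambda\to0$.

**Proof.** Use $L=\log\rho$ as the independent variable, so that $ds/dL=D$. Put $W_i=s/\rho^i$ for $0\le i\le k$; thus $W_{i-1}=\rho W_i$. For $1\le i\le k$,

$$\frac{dW_i}{dL}=S_i-Q_iW_i,\qquad S_i=\rho^{k-i}+\sum_{j=i}^{k-1}\frac{W_i}{1+W_j},\qquad Q_i=\sum_{j=1}^{i-1}\frac{W_j}{1+W_j}.\tag{19}$$

While $\rho\le1/(4k)$ we have

$$\frac{W_i}{1+W_i}\le S_i\le1+k\rho,\qquad0\le Q_i\le kW_{i-1},\tag{20}$$

and therefore

$$dW_i/dL\ge W_i/4\qquad\text{when }W_i\le1.\tag{21}$$

Inequality (21) also holds for $i=0$, since $D\ge s$.

Let $\rho_i$ be the value of $\rho$ at which $W_i$ first equals $1$, so that $\rho_0=F(\lambda)$. Initially $W_k=0$. Since $S_k=1$, we have $dW_k/dL\ge3/4$ until $W_k=1$. Hence $\rho_k\asymp\lambda$.

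Suppose that $i\ge1$ and that $\rho_i\to0$ as $\lambda\to0$. Follow the solution from $\rho_i$ until $W_{i-1}=1$ or $\rho=1/(4k)$. On this stretch $\int W_{i-1}\,dL\le4$ by (21), so $\int Q_i\,dL\le4k$. Then (19) gives $W_i\ge e^{-4k}$, and (20) gives $S_i\asymp1$. Integrating (19),

$$W_i\asymp1+\log(\rho/\rho_i).$$

As $\rho W_i=W_{i-1}\le1$, the value $\rho=1/(4k)$ cannot be reached when $\lambda$ is small. The stretch therefore ends at $\rho_{i-1}$, where $W_i=1/\rho_{i-1}$. Thus $1/\rho_{i-1}\asymp1+\log(\rho_{i-1}/\rho_i)$, which implies

$$1/\rho_{i-1}\asymp\log(1/\rho_i).$$

By induction $1/\rho_i\asymp\log_{k-i}(1/\lambda)$ for all $i$.

On the last stretch $Q_1=0$. There $W_1\ge1+\frac12\log(\rho/\rho_1)$, and

$$1-1/W_1\le dW_1/dL\le1+k\rho_0.$$

It follows that $1/\rho_0\sim\log(\rho_0/\rho_1)\sim\log(1/\rho_1)\sim\log_k(1/\lambda)$. ∎

**Proof of Theorem 2.** *Condition B.* We have $\partial\varrho/\partial\lambda>0$ and $\lambda\le\varrho(s;\lambda)\le F(\lambda)$. By Lemma 4, $\lambda\mapsto\varrho(s;\lambda)$ is therefore a diffeomorphism of $(0,\infty)$. For $x\ne0$ define $H(x)$ by $\varrho(s;H)=\rho$. Then $H$ is smooth off the origin, $\partial H/\partial\rho>0$, and

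$$H\le\rho\le F(H).\tag{22}$$

The function $H$ is constant along the undamped equation. Along (2) it therefore satisfies

$$\dot H=-2\Pi D\rho^2\,\partial H/\partial\rho<0.$$

Together with (22), this shows that the origin is globally asymptotically stable. By Kurzweil's converse theorem [16], every such equilibrium has a smooth, positive definite, radially unbounded strict Liapunov function. So Condition B holds.

*The function $\Omega$.* Consider the damped and undamped solutions through $\theta=0$, $\rho=\lambda$, on $|\theta|\le\pi/2$. Let $L$ and $L_0$ be their values of $\log\rho$. Since $D$ increases with $\rho$, (18) gives

$$\frac{d|L-L_0|}{d|\theta|}\le2\rho.$$

As long as $\rho\le2F(\lambda)$, this implies

$$|L-L_0|\le2\pi F(\lambda).\tag{23}$$

For small $\lambda$ the right-hand side is less than $\log2$, and $e^{L_0}\le F(\lambda)$. Hence the damped solution exists, and (23) holds, on all of $|\theta|\le\pi/2$.

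These arcs shrink to $0$ as $\lambda\to0$. Together with their images under $x\mapsto-x$, they cover a punctured neighbourhood of the origin. Every nonzero solution thus runs through infinitely many of them in succession, and the origin is a focus. By (22) and (23),

$$F(\delta^2)e^{-2\pi F(\delta^2)}\le\Omega(\delta)^2\le F(\delta^2),\qquad\text{so}\qquad\Omega(\delta)^2\sim1/\log_k(\delta^{-2}).\tag{24}$$

By Theorem 3 the depth of $h_k$ is $k$.

*Condition C.* The lowest homogeneous part of $h_k$ is $q^{2k-2}(q^2x^\perp+pq\,x)$, so the ray $\theta=\pi/2$ is regular. Start the damped and undamped solutions on this ray with $\rho=y^2$, and put $\Delta=L_0-L$. The undamped solution is periodic, and $\Delta\ge0$ by comparison.

On $9\pi/4\le\theta\le5\pi/2$ we have $D\ge1/2$. For small $y$ the right-hand side of (18) is therefore uniformly Lipschitz in $\log\rho$ there, and $e^{L_0}\ge cy^2$. It follows that

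$$d\Delta/d\theta\ge-C\Delta+cy^2$$

on this interval. Hence $\Delta(5\pi/2)\ge cy^2$, and $y-P(y)\ge y^4$ for small $y$.

*Proof of (5) and of the upper bound in (6).* For $k\ge2$ we have $\log_k(Ct^c)\sim\log_kt$ as $t\to\infty$. So (5) follows from (14), (16) and (24). In the same way, (17) and (24) show that the upper limit in (6) is at most $1$.

*The lower bound in (6).* Put $\zeta_n=\sum_{i\ge n}\xi_{i+1}/i$ and $\tilde x_n=x_n+\zeta_n$. Since $\sum\xi_{i+1}i^{-2/3}$ converges, summation by parts gives $\zeta_n=O(n^{-1/3})$ a.s.

We have $h_k(x)=O(\|x\|^3)$. After a cut-off outside a small disc, $h_k$ thus becomes a bounded field with Lipschitz constant at most $1/10$. Let $\Phi_t$ be its flow. Since $x_n\to0$ and the truncations cease, for large $n$

$$\tilde x_{n+1}=\tilde x_n+\tfrac1nh_k(x_n)=\Phi_{1/n}(\tilde x_n)+O(n^{-4/3}).\tag{25}$$

Consequently, for $i\ge n$,

$$\|\Phi_{t_n-t_{i+1}}(\tilde x_{i+1})-\Phi_{t_n-t_i}(\tilde x_i)\|=O\big((i/n)^{1/10}i^{-4/3}\big).$$

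Summing over $i$, we find that $X(t)=\lim_i\Phi_{t-t_i}(\tilde x_i)$ exists, is an orbit of $\Phi$, and satisfies

$$\|x_n-X(t)\|=O(n^{-1/3})\qquad\text{for }t_n\le t\le t_{n+1}.\tag{26}$$

In particular $X(t)\to0$, so $X$ solves (2) for large $t$.

We claim that $X\not\equiv0$ a.s. If $X\equiv0$, then (25) and (26) give

$$\tilde x_n=-\sum_{i\ge n}h_k(x_i)/i=O(1/n),$$

so that $\sqrt n\,(x_n+\zeta_n)\to0$. However, $\sqrt n\,\zeta_n$ is independent of $x_n$, and by Lindeberg's theorem it converges in law to a normal vector with nonzero covariance. Hence

$$\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \operatorname{Prob}\big(\sqrt n\,\|x_n+\zeta_n\|\le\gamma\big)=0.$$

The claim follows from Fatou's lemma.

The nonzero solution $X$ crosses the $p$-axis at arbitrarily large times $t'$. Since $\dot\rho\ge-C\rho^2$ near the origin, the value of $\rho$ at such a time is some $\lambda\ge c/t'$. Let $t''>t'$ be the time at which $X$ completes the next quarter turn. By (23) and Lemma 4,

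$$\|X(t'')\|^2\ge(1-o(1))F(\lambda)\ge\frac{1-o(1)}{\log_kt''}.$$

Choose $n$ with $t_n\le t''<t_{n+1}$. Then $\log_kt''\sim\log_{k+1}n$, and (26) shows that the upper limit in (6) is at least $1$. ∎
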